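\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Mercer expansions of the Gaussian and other radial kernels\\ with eigenfunctions uniformly bounded in $\cL_\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many results in statistical learning assume that the Mercer eigenfunctions of a kernel are uniformly bounded in $\cL_\infty$, although this had not been verified for the Gaussian kernel on an interval or a cube. We show that the assumption holds for a suitable measure, and that one measure serves the standard kernels. On every bounded interval, the Gaussian, Cauchy, rational quadratic, sinc, Laplace and Mat\'ern kernels have uniformly bounded eigenfunctions with respect to the arcsine measure. For the analytic kernels the bound is explicit and follows from an exact formula for the envelope of an eigenfunction. Consequently the Gaussian kernel has a uniformly bounded Mercer expansion on every cube of every dimension. The arcsine measure is minimal for this purpose: any other measure that works must dominate a multiple of it. We also characterize all the probability measures on the line for which the Gaussian kernel has such an expansion. They are exactly those whose orthonormal polynomials are uniformly bounded, whatever the kernel width.
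\end{abstract}

\section{Introduction}

Mercer's theorem expands a positive semidefinite kernel in the eigenfunctions of an integral operator. These functions are orthogonal both in $\cL^2_\mu$ and in the reproducing kernel Hilbert space, which makes the expansion a basic tool in the analysis of kernel methods. Such analyses often assume that all the eigenfunctions lie in one ball of $\cL_\infty$. The assumption is used for learning rates \citep{Mendelson2010}, distributed kernel ridge regression \citep{Zhang2015} and kernel bandits \citep{Vakili2021}. It also implies the embedding conditions of \citet{Steinwart2009}.

Smoothness of the kernel does not guarantee the assumption \citep{Zhou2002,Minh2006}. The known positive examples rely on symmetry or on a differential equation. They include translation invariant kernels on tori, the Laplace kernel on an interval with the uniform measure, and rotation invariant kernels on spheres of dimension at least three, by the recent theorem of \citet{He2026}. For the Gaussian kernel on a cube, with a density bounded above and below, \citet{Dommel2024} proved that the $k$th eigenfunction is $O(k^2)$. Eigenvalue asymptotics go back to \citet{Widom1964}, but \citet{Iwazaki2026} notes how little is known about the eigenfunctions. \citet{Janz2026}, who obtain sharp information gain bounds by another route, point out that the assumption of \citet{Vakili2021} has been verified neither for the Gaussian nor for the Mat\'ern kernel.

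\citet{BP2024} avoided the difficulty by giving up orthogonality. They expanded the Gaussian kernel on a bounded interval in uniformly bounded functions, which are not eigenfunctions, with summable weights. On the whole line they obtained weights in $\ell_p$ for all $p>1$, and showed that summable weights are impossible for any nonzero radial kernel vanishing at infinity, such as the Gaussian, Laplace and Cauchy kernels. This rules out uniformly bounded Mercer expansions on the whole line under a finite measure. It leaves open whether they exist on bounded domains, and for which measures.

We prove that they exist on every bounded interval, for those three kernels and many others, and always with the arcsine measure. For the Gaussian kernel the result holds on cubes of every dimension, and the arcsine measure is minimal. On the line we treat arbitrary measures, by showing that the Gaussian eigenfunctions and the orthonormal polynomials are related by a matrix that decays exponentially away from its diagonal. A link with orthogonal polynomials was known in the flat limit, where the points are fixed and the kernel width tends to infinity \citep{Barthelme2021}. Here the width is fixed, and the estimates are uniform in the index and in the measure. The isotropic Mat\'ern kernel on cubes of dimension two or more is not covered. Section 2 states the results and Section 3 proves them.

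\section{The main result}

Let $K$ be a bounded continuous positive semidefinite kernel with inputs in $\R^d$, and let $\mu$ be a probability measure with support $X$. We write $\|\cdot\|_\infty$ for the supremum over $X$, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of $\cL^2_\mu$. Mercer's theorem \citep{Sun2005,SteinwartScovel2012} gives
\begin{equation}\label{Mercer}
K(x,y)=\sum_{k\ge0}\lambda_k\psi_k(x)\psi_k(y),\qquad
\lambda_k\psi_k(x)=\int K(x,y)\psi_k(y)\,d\mu(y)
\end{equation}
on $X$, where $\lambda_0\ge\lambda_1\ge\dots>0$ are summable and the $\psi_k$ are real, continuous and orthonormal in $\cL^2_\mu$.

\begin{definition}
The kernel $K$ has a \emph{bounded Mercer expansion} under $\mu$ if the eigenfunctions in \eqref{Mercer} can be chosen with $\sup_k\|\psi_k\|_\infty<\infty$.
\end{definition}

Such an expansion is in particular a $(1,\infty)$-expansion in the sense of \citet{BP2024}. The \emph{arcsine measure} of $[-L,L]$ is
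$$
d\omega(x)=\frac{dx}{\pi\sqrt{L^2-x^2}} .
$$
The Gaussian kernel of width $\eta$ is $\exp(-|x-y|^2/\eta)$. We describe a radial kernel on the line by its spectral density $S$, an even, nonnegative, integrable function with
$$
K(x,y)=\frac1{2\pi}\int_\R S(\xi)e^{i\xi(x-y)}\,d\xi .
$$

\begin{theorem}\label{Main}\leavevmode
\begin{enumerate}
\item[(i)] Suppose that $S$ is nonincreasing on $(0,\infty)$ and that, for some $\Omega>0$,
\begin{equation}\label{Halving}
S(\xi+\Omega)\le\tfrac12S(\xi)\qquad\forall\,\xi>0 .
\end{equation}
Then the eigenfunctions of $K$ under $\omega$ satisfy
$$
\|\psi_k\|_\infty\le\sqrt2+3\sqrt{\Omega L}\qquad\forall\,k .
$$
The expansion is also bounded under every probability measure $v\,d\omega$ with $v$ strictly positive and of class $C^2$ on $[-L,L]$.

\item[(ii)] Every Mat\'ern kernel, $S(\xi)=(\alpha^2+\xi^2)^{-s}$ with $\alpha>0$ and $s>1/2$, has a bounded Mercer expansion under $\omega$.

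\item[(iii)] Let $\mu$ be any probability measure on $\R$ with infinite support $X$. The Gaussian kernel has a bounded Mercer expansion under $\mu$ if and only if $X$ is compact and the orthonormal polynomials of $\mu$ are uniformly bounded on $X$.

\item[(iv)] For every $d$, the Gaussian kernel on $[-L,L]^d$ has a Mercer expansion under $\omega^{\otimes d}$ with
$$
\|\psi_k\|_\infty\le\Big(\sqrt2+4(L^2/\eta)^{1/4}\Big)^d\qquad\forall\,k .
$$
Conversely, if it has a bounded Mercer expansion under a measure $\mu$ with support $[-L,L]^d$, then $\mu\ge c\,\omega^{\otimes d}$ for some $c>0$.
\end{enumerate}
\end{theorem}

For a nonincreasing $S$ it suffices to check \eqref{Halving} for large $\xi$, since $\Omega$ can then be enlarged. Part (i) therefore covers the Gaussian kernel, the sinc kernel, and the densities $e^{-|\xi|^\gamma}$ with $\gamma\ge1$, where $\gamma=1$ is the Cauchy kernel. It also covers the rational quadratic kernels $(1+|x-y|^2)^{-\beta}$, $\beta>0$, whose densities decrease and are asymptotic to a multiple of $\xi^{\beta-1}e^{-\xi}$. In part (ii) the usual smoothness parameter is $\nu=s-1/2$, and $s=1$ is the Laplace kernel. Both parts pass to tensor products of these kernels on boxes.

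Part (iii) comes from the following comparison, which requires no regularity of the measure.

\begin{proposition}\label{Compare}
Let $\mu$ be a probability measure with infinite support contained in $[-L,L]$. Let $P_k$ be its monic orthogonal polynomials, $h_k=\|P_k\|_\mu$ and $p_k=P_k/h_k$. For the Gaussian kernel of width $\eta$ and all $j,k\ge0$,
$$
C^{-1}\frac{(2/\eta)^k}{k!}\,h_k^2\le\lambda_k\le C\,\frac{(2/\eta)^k}{k!}\,h_k^2,
\qquad
|\langle\psi_k,p_j\rangle_\mu|\le C\,2^{-|j-k|},
$$
where $C$ depends only on $L^2/\eta$.
\end{proposition}

The comparison also gives exact growth rates when boundedness fails.

\begin{corollary}\label{Jacobi}
Let $\mu$ have density proportional to $(L-x)^a(L+x)^b$ on $[-L,L]$, with $a,b>-1$, and let $q=\max\{a+\frac12,b+\frac12,0\}$. For the Gaussian kernel, $\max_{j\le k}\|\psi_j\|_\infty$ lies between two positive multiples of $(k+1)^q$.
\end{corollary}

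\section{Proof of the main result}

In parts (i) and (ii) we rescale to $L=1$, which replaces $\Omega$ by $\Omega L$ and $\alpha$ by $\alpha L$. Constant factors in $S$ do not affect the eigenfunctions. Let $w(x)=1/(\pi\sqrt{1-x^2})$ on $(-1,1)$ and $w=0$ elsewhere. Fix a real normalized eigenfunction $\psi$ with eigenvalue $\lambda>0$ under $v\,d\omega$, where $v=1$ for the arcsine measure. Put $g=vw\psi$ and $\hat g(\xi)=\int g(x)e^{-ix\xi}dx$. The eigenvalue equation extends $\psi$ to the whole line. Together with the normalization $\int g\psi=1$, it reads
\begin{equation}\label{Fourier}
\psi(x)=\frac1{2\pi\lambda}\int_\R S(\xi)\hat g(\xi)e^{ix\xi}\,d\xi,
\qquad
\frac1{\pi\lambda}\int_0^\infty S|\hat g|^2\,d\xi=1 .
\end{equation}
The letter $C$ denotes constants that may change from line to line and never depend on the eigenfunction.

\subsection{The case of exponentially decaying spectral densities}

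Under \eqref{Halving}, $S$ decays exponentially, so $\psi$ is smooth. The proof of (i) consists of computing
$$
E(x)=\int\frac{\psi(x)-\psi(y)}{x-y}\,g(y)\,dy
$$
in two ways. This function would vanish if $\psi$ were an orthogonal polynomial. We write
$$
\mathcal Hh(x)=\mathrm{p.v.}\!\int\frac{h(y)}{y-x}\,dy ,
$$
which defines a bounded antisymmetric operator on $\cL^2(\R)$.

\subsubsection{A probability density attached to the eigenfunction}

\begin{lemma}\label{Density}
One has $E=\mathcal Hm$, where $m$ is a continuous probability density on $\R$ with
$$
m\le B:=(2+\sqrt2)\,\Omega/\pi .
$$
Moreover $|E|+|E'|$ is bounded by a constant depending only on $\Omega$.
\end{lemma}

\begin{proof}
For $t\ge0$ define
$$
n(t)=\frac1{\pi\lambda}\int_0^\infty S(\zeta+t)\,\hat g(\zeta+t)\,\overline{\hat g(\zeta)}\,d\zeta,
\qquad
N(x)=\int_0^\infty n(t)e^{ixt}\,dt .
$$
The function $n$ is continuous and $n(0)=1$. Since $S(\zeta+t)\le2^{-\lfloor t/\Omega\rfloor}S(\zeta)$, the Cauchy--Schwarz inequality and \eqref{Fourier} give
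$$
|n(t)|\le2^{-\lfloor t/\Omega\rfloor/2}.
$$
Thus $|N|\le(2+\sqrt2)\Omega$ and $|N'|\le C\Omega^2$. Set $m=\pi^{-1}\Re N$. Monotonicity gives $S(\max\{\xi,\zeta\})=\min\{S(\xi),S(\zeta)\}$, so
\begin{align*}
2\pi^2\lambda\,m(x)
&=\int_0^\infty\!\!\int_0^\infty\min\{S(\xi),S(\zeta)\}\,\hat g(\xi)e^{ix\xi}\;\overline{\hat g(\zeta)e^{ix\zeta}}\,d\xi\,d\zeta\\
&=\int_0^\infty\Big|\int_{\{\xi>0:\,S(\xi)>u\}}\hat g(\xi)e^{ix\xi}\,d\xi\Big|^2du\ \ge0 .
\end{align*}
The integrals converge absolutely because $\hat g$ is bounded and $\xi S(\xi)$ is integrable. With $n(-t)=\overline{n(t)}$, the function $m$ is the inverse Fourier transform of the continuous integrable function $n$. Being nonnegative, $m$ is integrable, and $\int m=n(0)=1$.

Now insert \eqref{Fourier} in the definition of $E$ and use
$$
\frac{e^{ix\xi}-e^{iy\xi}}{x-y}=i\int_0^\xi e^{ix(\xi-\zeta)}e^{iy\zeta}\,d\zeta .
$$
The frequencies $\xi>0$ contribute $iN(x)/2$, and the frequencies $\xi<0$ contribute its conjugate. Hence $E=\Re(iN)$. Finally $n=\hat m$ gives $iN(z)=\int m(y)(y-z)^{-1}dy$ for $\Im z>0$. Taking boundary values yields $E=\mathcal Hm$.
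\end{proof}

\subsubsection{The envelope formula}

Let $v=1$. Through $x=\cos\theta$ we regard functions on $[-1,1]$ as even periodic functions of $\theta$, and $\omega$ becomes the uniform measure. A tilde denotes the conjugate function, so that $\cos j\theta\mapsto\sin j\theta$ and $\sin j\theta\mapsto-\cos j\theta$ for $j\ge1$, and constants are sent to zero. Define
$$
A=\psi^2+\tilde\psi^2,\qquad c_0=\int\psi\,d\omega .
$$

\begin{lemma}\label{Envelope}
For $-1<x<1$,
\begin{equation}\label{Balayage}
\frac{A(x)+c_0^2}{2}=\pi\sqrt{1-x^2}\;m(x)+\int_{|y|>1}\frac{\sqrt{y^2-1}}{|y-x|}\,m(y)\,dy .
\end{equation}
\end{lemma}

In the language of potential theory, the right side is the density with respect to $\omega$ of the balayage of $m$ onto $[-1,1]$.

\begin{proof}
Let $T_j(\cos\theta)=\cos j\theta$, and let $\zeta(y)=y-\operatorname{sign}(y)\sqrt{y^2-1}$ for $|y|>1$. We use the classical Cauchy integrals of Chebyshev polynomials \citep{Mason2003}: for $j\ge1$,
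\begin{equation}\label{Cheb}
\mathcal H(T_jw)(\cos\theta)=\frac{\sin j\theta}{\sin\theta},
\qquad
\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{\sin(j\arccos x)}{y-x}\,dx
=t_j(y):=\begin{cases}T_j(y),&|y|<1,\\ \zeta(y)^j,&|y|>1.\end{cases}
\end{equation}
The first formula also holds for $j=0$. Since $E=\mathcal H(\psi^2w)-\psi\,\mathcal H(\psi w)$, it gives $E\sin\theta=\widetilde{\psi^2}-\psi\tilde\psi$. The function $(\psi+i\tilde\psi)^2$ extends analytically to the unit disc and has real mean. So $2\psi\tilde\psi$ is the conjugate of $\psi^2-\tilde\psi^2$, which is the classical Cotlar identity. Therefore
\begin{equation}\label{Cotlar}
E\sin\theta=\tfrac12\tilde A .
\end{equation}
For $j\ge1$, equation \eqref{Cotlar}, Lemma \ref{Density}, the antisymmetry of $\mathcal H$ and \eqref{Cheb} give
$$
\int\frac A2\,T_j\,d\omega
=\frac1\pi\int_0^\pi\frac{\tilde A}2\,\sin j\theta\,d\theta
=\frac1\pi\int_{-1}^1E(x)\sin(j\arccos x)\,dx
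=\int_\R m\,t_j\,dy .
$$
The right side of \eqref{Balayage} has the same coefficients, because of the Poisson kernel expansion
$$
\frac{\sqrt{y^2-1}}{|y-x|}=1+2\sum_{j\ge1}\zeta(y)^jT_j(x).
$$
Both sides of \eqref{Balayage} have $\omega$-integral one, since $\int\tilde\psi^2d\omega=1-c_0^2$. They are continuous on $(-1,1)$, so they coincide there.
\end{proof}

The kernel in \eqref{Balayage} is at most $1+\sqrt{2/(|y|-1)}$. As $m\le B$ and $\int m=1$,
$$
\int_{|y|>1}\sqrt{\frac2{|y|-1}}\;m(y)\,dy\le2B\int_0^{1/(2B)}\sqrt{\frac2t}\,dt=4\sqrt B .
$$
We conclude that
$$
\psi^2\le A\le2+8\sqrt B+2\pi B\le\big(\sqrt2+3\sqrt\Omega\big)^2
$$
on $(-1,1)$. The bound on $\psi^2$ extends to the endpoints by continuity.

\subsubsection{Smooth changes of density}

For a positive $v\in C^2$, put $f=\sqrt v\,\psi$ and $A=f^2+\tilde f^2$. The mean of $f^2$ is one, so the mean of $A$ is at most two. The computation leading to \eqref{Cotlar} now gives
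$$
\tfrac12\tilde A=E\sin\theta+fq,\qquad q=v^{-1/2}\Big(\widetilde{\sqrt v f}-\sqrt v\,\tilde f\Big).
$$
The commutator of conjugation with multiplication by a function $h$ has kernel proportional to $(h(t)-h(\theta))\cot\frac{\theta-t}2$. This kernel is $C^1$ when $h$ is $C^2$, and it is bounded by $C\|h\|_{C^1}$. Taking $h=\sqrt v$ gives $\|q\|_{C^1}\le C$. Taking $h=q$ then gives $|\widetilde{fq}|\le C+C|\tilde f|$. By Lemma \ref{Density}, $E\sin\theta$ is bounded in $C^1$, so its conjugate is bounded. Conjugating the last display yields $A\le C+C\sqrt A$. Hence $A\le C$, which completes part (i).

\subsection{The case of Mat\'ern kernels}

Here $v=1$ and $S(\xi)=(\alpha^2+\xi^2)^{-s}$, and constants depend only on $\alpha$ and $s$. The bound on $n(t)$ is no longer available. We study instead the Cauchy transform
$$
\Phi(z)=\int\frac{\psi(x)^2}{x-z}\,d\omega(x),\qquad\Im z>0,
$$
and show that it nearly solves a first order differential equation. The argument combines a Wiener--Hopf factorization with an identity of Rellich--Pohozaev type.

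\subsubsection{Factorization and useful inequalities}

Let $J=(-1,\infty)$, and let $\|\cdot\|$ be the norm of $\cL^2(J)$. Let $D^t$ be the Fourier multiplier $(\alpha-i\xi)^t$, so that $D=\alpha-d/dx$. For $t>0$,
\begin{equation}\label{Fractional}
D^{-t}f(x)=\frac1{\Gamma(t)}\int_0^\infty u^{t-1}e^{-\alpha u}f(x+u)\,du .
\end{equation}
Hence, for every real $t$, the restriction of $D^tf$ to $J$ depends only on the restriction of $f$ to $J$. For $t\ge0$ the function $D^{-t}(1_JD^tf)$ agrees with $f$ on $J$. So $\|D^tf\|$ is an equivalent norm on the Sobolev space $H^t(J)$, and for $f\in H^s(\R)$ we have
\begin{align}
\sup_J|f|&\le C\|D^sf\|^{1/(2s)}\|f\|^{1-1/(2s)},\label{GN}\\
\|D^{s-1}f\|&\le C\|D^sf\|^{1-1/s}\|f\|^{1/s}&&\text{if }s\ge1,\label{Interp}\\
\|D^{s-1}f\|&\le C\|f\|_{\cL^p(J)},\quad 1/p=3/2-s,&&\text{if }1/2<s<1.\label{HLS}
\end{align}
The first two are the standard Gagliardo--Nirenberg and interpolation inequalities on a half-line. The third is the Hardy--Littlewood--Sobolev inequality applied to \eqref{Fractional}.

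Set $U=\sqrt\lambda\,D^s\psi$, a real function. By \eqref{Fourier}, $\hat U=\lambda^{-1/2}(\alpha+i\xi)^{-s}\hat g$. The mirror image of \eqref{Fractional} shows that $U=0$ on $(-\infty,-1)$. Plancherel's formula gives
\begin{equation}\label{Weak}
\sqrt\lambda\int_\R U\,D^sh=\int gh .
\end{equation}
In particular $\|U\|=1$ and $\sqrt\lambda\|\psi\|_{H^s(\R)}\le C$.

We record the regularity needed below. Since $g\in\cL^p$ for all $1\le p<2$, we have $g\in H^{-t}$ for all $t>0$. Thus $\psi\in H^{2s-t}$ and $U\in H^{s-t}$. As $s>1/2$, it follows that $U\in H^{1/2}$, and that $\psi'$ lies in a Sobolev space of positive order, hence in $\cL^{p'}$ for some $p'>2$. So if $r$ is smooth and bounded together with all its derivatives, \eqref{Weak} holds for $h=r\psi$ and for $h=(r\psi)'$. In the second case its left side is the pairing of $H^{1/2}$ with $H^{-1/2}$.

\subsubsection{A differential equation for the Cauchy transform}

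For $\Im z>0$ put $r(x)=1/(x-z)$ and
$$
F=\sqrt\lambda\,D^s(r\psi),\qquad Z=\sqrt\lambda\,D^{s-1}(r\psi).
$$
The rule $D^s(xf)=xD^sf-sD^{s-1}f$, applied to $f=r\psi$, gives
\begin{equation}\label{Leibniz}
F=\alpha Z-Z'=rU+s\,rZ .
\end{equation}
Define
$$
\Psi(z)=\int_JrU^2,\qquad \Theta=(2s+1)\Psi-\Phi,\qquad Q_j(z)=\int_Jr^jZU\quad(j=1,2).
$$
Primes on $\Phi,\Psi,\Theta$ denote derivatives in $z$.

\begin{lemma}\label{ODE}
There are real numbers $\gamma_0,\gamma_1$, independent of $z$ and bounded by $C$, such that
\begin{align}
\Phi&=\Psi+sQ_1,\qquad \Theta=2s\Phi-s(2s+1)Q_1,\label{First}\\
\Theta'&=\frac{z\Phi+\gamma_0+\gamma_1z}{1-z^2}+2s\alpha Q_1-2s(s+1)Q_2.\label{Second}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{Weak} with $h=r\psi$ says $\int UF=\Phi$. By \eqref{Leibniz} this is \eqref{First}.

Now take $h=(r\psi)'$. We have $\int U(rU)'=-\frac12\int r^2U^2=-\frac12\Psi'$, by integration by parts for smooth $U$ and by density in $H^{1/2}$. By \eqref{Leibniz},
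$$
(rZ)'=\alpha rZ-r^2U-(s+1)r^2Z .
$$
So the left side of \eqref{Weak} is
$$
\int UF'=-(s+\tfrac12)\Psi'+s\alpha Q_1-s(s+1)Q_2 .
$$
Its right side is $\frac12\int r(\psi^2)'w-\Phi'$. We use $(1-z^2)r=(1-x^2)r+x+z$ and $((1-x^2)w)'=-xw$, and integrate by parts:
\begin{align*}
(1-z^2)\int r(\psi^2)'w&=\int\big(xr+(1-x^2)r^2\big)\psi^2w+\int(x+z)(\psi^2)'w\\
&=(1-z^2)\Phi'-z\Phi-\gamma_0-\gamma_1z .
\end{align*}
Here $\gamma_0=-\int x(\psi^2)'w$ and $\gamma_1=-\int(\psi^2)'w$. This proves \eqref{Second}.

At $z=i$ the quantities $\Phi,\Theta',Q_1,Q_2$ are bounded by $C$, because $\|U\|=1$ and $\sqrt\lambda\|\psi\|_{H^s}\le C$. Hence \eqref{Second} gives $|\gamma_0+i\gamma_1|\le C$.
\end{proof}

\subsubsection{The error terms}

Write $z=x_0+iy$ with $-1\le x_0\le0$ and $0<y\le1$. Set
$$
\rho=|z+1|,\qquad \varepsilon(z)=\lambda\,y^{-2s}\rho^{1/2}.
$$
Note that $y\le\rho\le\sqrt2$, and that
\begin{equation}\label{Upwards}
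\varepsilon(x_0+it)\le(y/t)^{2s-1/2}\,\varepsilon(z)\qquad(y\le t\le1).
\end{equation}
Let $\varepsilon_0\in(0,1)$ be a small constant, to be fixed at the end. Until then the constants $C$ do not depend on it. We may assume $\lambda\le\varepsilon_0/2$, since \eqref{Mercer} gives $\psi^2\le K(0,0)/\lambda$ for the larger eigenvalues.

Let $\mathcal Z$ be the set of the above points $z$ with $\varepsilon(z)\le\varepsilon_0$. It is a compact subset of the open upper half-plane, and it contains all the points $x_0+i$. By \eqref{Upwards}, together with $z$ it contains the segment from $z$ to $x_0+i$. Define
$$
M=1+\max_{\mathcal Z}\rho^{1/2}|\Phi(z)|,\qquad W=M\rho^{-1/2}\ge2^{-1/4}.
$$
Our aim is to prove that $M\le C$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $(-\infty,1/2]$ and to zero on $[3/4,\infty)$. Put $f=\chi r\psi$ and $\kappa=\frac12\min\{1,1/s\}$.

\begin{lemma}\label{Errors}
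If $\varepsilon_0$ is small enough, then for $z\in\mathcal Z$ and $\varepsilon=\varepsilon(z)$,
\begin{gather}
\|f\|^2\le CM/y,\qquad \lambda\|D^sf\|^2\le CW/y,\label{Energy}\\
|Q_1|\le C\big(\varepsilon^\kappa W+\rho^{-1/2}\big),\qquad
|Q_2|\le C\big(\varepsilon^\kappa W/y+\rho^{-1}+y^{-1/2}\big).\label{Qfinal}
\end{gather}
\end{lemma}

\begin{proof}
For $y\le t\le1$ let $\rho_t=|x_0+it+1|$ and $I_t=[x_0-t,x_0+t]\cap[-1,1]$. Then
$$
\int_{I_t}\psi^2d\omega\le2t\,\Im\Phi(x_0+it)\le2tM\rho_t^{-1/2},
$$
and $1/w\le C\rho_t^{1/2}$ almost everywhere on $I_t$. Hence $\int_{I_t}\psi^2dx\le CMt$. This also holds trivially for $t>1$. H\"older's inequality and summation over $t=2^jy$ give
\begin{equation}\label{Lp}
\|f\|_{\cL^p(J)}\le C_pM^{1/2}y^{1/p-1}\qquad(1<p\le2),
\end{equation}
which contains the first bound in \eqref{Energy}.

Split $Z=Z_1+Z_2$ with $Z_1=\sqrt\lambda D^{s-1}f$. The function $(1-\chi)r$ and its derivatives are bounded uniformly in $z$, so $\|Z_2\|_{H^1(\R)}\le C$. In particular $Z_2$ is bounded and H\"older continuous of order $1/2$, uniformly in $z$. Set
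$$
a=y\|DZ_1\|^2,\qquad b=\|Z_1\|^2/y,\qquad \delta=b+\sqrt b+\sqrt{ab}.
$$
Note that $\lambda My^{-2s}=\varepsilon W$. If $s\ge1$, then \eqref{Interp} and \eqref{Lp} give $b\le Ca^{1-1/s}(\varepsilon W)^{1/s}$. If $s<1$, then \eqref{HLS} and \eqref{Lp} give $b\le C\varepsilon W$. In both cases $b\le C\varepsilon^{2\kappa}(a+W)$, and so
\begin{equation}\label{Small}
\delta\le C\varepsilon^\kappa(a+W).
\end{equation}

Next we express $Q_1,Q_2$ through $Z$ alone. Substituting $rU=\alpha Z-Z'-s\,rZ$ and integrating by parts on $J$, we get
\begin{align*}
Q_1&=\alpha\int_JZ^2+\tfrac12Z(-1)^2-s\int_JrZ^2,\\
Q_2&=\alpha\int_JrZ^2+\tfrac12r(-1)Z(-1)^2-(s+\tfrac12)\int_Jr^2Z^2 .
\end{align*}
For the boundary terms, $|r(-1)|=1/\rho\le1/y$ and
$$
|Z_1(-1)|^2=2\Re\int_J(DZ_1)\overline{Z_1}-2\alpha\|Z_1\|^2\le2\sqrt{ab}.
$$
The bounds $|r|\le1/y$ and $\|r\|^2\le\pi/y$ give
$$
\int_J|r|^j\big(|Z_1|^2+2|Z_1Z_2|\big)\le C\,y^{1-j}\big(b+\sqrt b\big)\qquad(j=1,2).
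$$
For the terms containing only $Z_2$, H\"older continuity and an integration by parts give, respectively,
\begin{align*}
\Big|\int_JrZ_2^2\Big|&\le C+\Big|Z_2(x_0)^2\int_{-1}^1r\Big|\le C(1+|\log\rho|)\le C\rho^{-1/2},\\
\Big|\int_Jr^2Z_2^2\Big|&=\Big|r(-1)Z_2(-1)^2+\int_Jr\,(Z_2^2)'\Big|\le C\big(\rho^{-1}+y^{-1/2}\big).
\end{align*}
Also $\|Z\|^2\le2b+C$. Altogether,
\begin{equation}\label{Qraw}
|Q_1|\le C\big(\delta+\rho^{-1/2}\big),\qquad |Q_2|\le C\big(\delta/y+\rho^{-1}+y^{-1/2}\big).
\end{equation}

Finally, $DZ_1=rU+s\,rZ-DZ_2$, where $y\|rU\|^2=\Im\Psi$ and $y\|rZ\|^2\le2b+C$. Using \eqref{First}, \eqref{Qraw} and \eqref{Small} in turn,
$$
a\le C(|\Psi|+b+1)\le C(W+\delta)\le CW+C\varepsilon_0^\kappa\,a .
$$
For small $\varepsilon_0$ this gives $a\le CW$, the second bound in \eqref{Energy}. Then \eqref{Small} and \eqref{Qraw} give \eqref{Qfinal}.
\end{proof}

\subsubsection{Integration of the equation}

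On $\mathcal Z$ we have $\rho\le|1-z^2|\le\sqrt5\,\rho$. Lemmas \ref{ODE} and \ref{Errors} therefore yield
$$
\Big|\Theta'-\frac{z}{2s(1-z^2)}\,\Theta\Big|\le C\big(\varepsilon^\kappa M\rho^{-1/2}/y+\rho^{-3/2}+y^{-1/2}\big).
$$
Multiply by the integrating factor $(1-z^2)^{1/(4s)}$ and integrate from $x_0+i$, where $|\Theta|\le C$, down to $z$. Let $\beta=\frac12-\frac1{4s}$, which is positive because $s>1/2$. Using \eqref{Upwards} and $\rho_t\ge\max\{\rho,t\}$, we obtain
\begin{align*}
\rho^{1/(4s)}|\Theta(z)|
&\le C+C\int_y^1\Big(\frac{M\,\varepsilon(x_0+it)^\kappa}{t\,\rho_t^{\beta}}+\rho_t^{-1-\beta}+t^{-1/2}\Big)dt\\
&\le C\rho^{-\beta}\big(1+\varepsilon_0^\kappa M\big).
\end{align*}
By \eqref{First} and \eqref{Qfinal} it follows that $M\le C+C\varepsilon_0^\kappa M$. We now fix $\varepsilon_0$ so small that this implies $M\le C$.

Given $x_0\in[-1,0]$, choose $y$ with $\varepsilon(x_0+iy)=\varepsilon_0$. This is possible because $\varepsilon\to\infty$ as $y\to0$. By \eqref{GN} and \eqref{Energy},
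$$
\psi(x_0)^2=y^2|f(x_0)|^2\le Cy^2\Big(\frac{W}{\lambda y}\Big)^{1/(2s)}\Big(\frac My\Big)^{1-1/(2s)}=CM\varepsilon_0^{-1/(2s)} .
$$
Applying this to the eigenfunction $\psi(-x)$ covers $[0,1]$. Part (ii) is proved.

\subsection{The Gaussian kernel under an arbitrary measure on the line}

We first prove Proposition \ref{Compare}. Rescale so that $\eta=2$, and let $G(x)=e^{-x^2/2}$. As in \citet{BP2024}, we start from the Taylor expansion
$$
K(x,y)=\sum_{n\ge0}e_n(x)e_n(y),\qquad e_n(x)=G(x)\frac{x^n}{\sqrt{n!}} .
$$
The integral operator is then $VV^*$, where $V:\ell_2\to\cL^2_\mu$ is given by $Vu=\sum_nu(n)e_n$. Polynomials are dense in $\cL^2_\mu$, so $V^*$ is injective. Thus both $(p_j)$ and $(\psi_k)$ are orthonormal bases.

\subsubsection{Choice of the origin}

Let $\sigma_j$ be the sum of the zeros of $P_j$. These zeros lie in the convex hull of $X$, and the three-term recurrence gives $\sigma_{j+1}-\sigma_j=\langle xp_j,p_j\rangle_\mu$.

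Fix $k$. The statement is invariant under translations, so we place the origin at the mean of the zeros of $P_k$, or at any point of $X$ if $k=0$. Then $\sigma_k=0$, and $X$ and all the zeros lie in $[-\ell,\ell]$ with $\ell=2L$. Constants now depend only on $\ell$. Put $\tau_j=h_j^2/j!$. Since $h_{j+1}\le\|xP_j\|_\mu\le\ell h_j$, we have
\begin{equation}\label{Centre}
|\sigma_j|\le\ell\,|j-k|,\qquad \tau_{j+i}\le\frac{\ell^{2i}}{i!}\,\tau_j .
\end{equation}

\begin{lemma}\label{Taylor}
For each $j$ there is $u_j\in\ell_2$ with $Vu_j=Gp_j$, and
$$
\|u_j\|_{\ell_2}\le Ce^{2|\sigma_j|}\tau_j^{-1/2},\qquad
\|V^*(p_j/G)\|_{\ell_2}\le Ce^{2|\sigma_j|}\tau_j^{1/2}.
$$
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_j$ be the zeros of $P_j$, and write $R(t)=\prod_l(1-tx_l)=\sum_ia_it^i$. Then $P_j(x)=\sum_ia_ix^{j-i}$. For complex $\zeta$ one has $|1-\zeta|\le e^{-\Re\zeta+|\zeta|^2}$, and $|1-\zeta|^{-1}\le e^{\Re\zeta+|\zeta|^2}$ if $|\zeta|\le1/2$. Hence
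\begin{equation}\label{Product}
|R(t)|^{\pm1}\le\exp\big(|t\sigma_j|+j\ell^2|t|^2\big),
\end{equation}
where the minus sign requires $\ell|t|\le1/2$. We shall also use
\begin{equation}\label{Factorial}
\frac{n!}{(n-i)!}\ge(n!)^{i/n}\ge(n/e)^i\qquad(0\le i\le n,\ n\ge1).
\end{equation}

The first claim is trivial for $j=0$. For $j\ge1$, Cauchy's estimate on $|t|=2/\sqrt j$ gives $|a_i|\le Ce^{2|\sigma_j|}(j/4)^{i/2}$. Take $u_j(j-i)=a_i\sqrt{(j-i)!}/h_j$ for $0\le i\le j$, with all other entries zero. By \eqref{Factorial},
$$
\|u_j\|_{\ell_2}^2\le Ce^{4|\sigma_j|}\tau_j^{-1}\sum_{i\ge0}(e/4)^i .
$$

The entries of $V^*(p_j/G)$ are $\langle p_j,x^n\rangle_\mu/\sqrt{n!}$, and they vanish for $n<j$. For $n=j+i$, let $q_i$ be the quotient in the division of $x^n$ by $P_j$. Orthogonality gives $\langle p_j,x^n\rangle_\mu=h_j\int q_i\,p_j^2\,d\mu$. Moreover $q_i(x)$ is the coefficient of $t^i$ in $1/((1-tx)R(t))$. If $n>16\ell^2$, then \eqref{Product} and Cauchy's estimate on $|t|=2/\sqrt n$ give $|q_i|\le Ce^{2|\sigma_j|}(n/4)^{i/2}$ on $[-\ell,\ell]$. By \eqref{Factorial},
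$$
\frac{\langle p_j,x^n\rangle_\mu^2}{n!}\le Ce^{4|\sigma_j|}\tau_j\,(e/4)^i .
$$
If $n\le16\ell^2$, then $|q_i|\le\binom ni\ell^i\le C$, and the same bound holds. Summing over $i$ completes the proof.
\end{proof}

Since $e^{2\ell i}\ell^i/\sqrt{i!}\le C2^{-i}$, Lemma \ref{Taylor} and \eqref{Centre} give
\begin{equation}\label{TwoSided}
\|u_j\|_{\ell_2}\le C2^{j-k}\tau_k^{-1/2}\quad(j\le k),\qquad
\|V^*(p_j/G)\|_{\ell_2}\le C2^{k-j}\tau_k^{1/2}\quad(j\ge k).
\end{equation}

\subsubsection{Eigenvalues and eigenfunctions}

Both $G$ and $1/G$ are bounded by $C$ on $X$. By the first estimate in \eqref{TwoSided}, $\|u\|_{\ell_2}\le C\tau_k^{-1/2}\|Vu\|_\mu$ on the span of $u_0,\dots,u_k$, which has dimension $k+1$. By the second, $\|V^*f\|_{\ell_2}\le C\tau_k^{1/2}\|f\|_\mu$ on the closed span of $\{p_j/G:j\ge k\}$, which has codimension $k$. The min--max principle for the singular values of $V$ gives
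$$
C^{-1}\tau_k\le\lambda_k\le C\tau_k .
$$

Next, $\|V^*\psi_k\|_{\ell_2}=\sqrt{\lambda_k}$ and
$$
\langle G\psi_k,p_j\rangle_\mu=\langle V^*\psi_k,u_j\rangle_{\ell_2},\qquad
\langle\psi_k/G,p_j\rangle_\mu=\lambda_k^{-1}\langle V^*\psi_k,V^*(p_j/G)\rangle_{\ell_2}.
$$
So \eqref{TwoSided} yields
$$
|\langle G^{\pm1}\psi_k,p_j\rangle_\mu|\le C2^{\pm(j-k)}\qquad\forall\,j,
$$
the cases with a positive exponent being trivial.

It remains to remove the factors $G^{\pm1}$. If $q$ is a polynomial of degree less than $|i-j|$, then $\langle p_i,qp_j\rangle_\mu=0$. Taking for $q$ a Taylor polynomial of the entire function $G^{\mp1}$ gives $|\langle p_i,G^{\mp1}p_j\rangle_\mu|\le C4^{-|i-j|}$. By Parseval's identity,
$$
|\langle\psi_k,p_j\rangle_\mu|
\le\sum_i|\langle G^{\pm1}\psi_k,p_i\rangle_\mu|\,|\langle p_i,G^{\mp1}p_j\rangle_\mu|
\le C\sum_i2^{\pm(i-k)}4^{-|i-j|}\le C2^{\pm(j-k)} .
$$
Choosing the favourable sign proves Proposition \ref{Compare}.

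\subsubsection{The characterization}

Let $X$ be compact. Expanding each of the two bases in the other, and noting that continuous functions equal $\mu$-almost everywhere agree on $X$, we obtain
\begin{equation}\label{Transfer}
\|\psi_k\|_\infty\le C\sum_j2^{-|j-k|}\|p_j\|_\infty,\qquad
\|p_j\|_\infty\le C\sum_k2^{-|j-k|}\|\psi_k\|_\infty .
\end{equation}
So one family is uniformly bounded exactly when the other is.

If $X$ is unbounded, the argument of \citet{BP2024} applies. Each $\psi_k$ tends to zero at infinity by the eigenvalue equation. A uniform bound and dominated convergence would then force $1=\sum_k\lambda_k\psi_k(x)^2$ to tend to zero as $|x|\to\infty$ in $X$. This proves part (iii).

For the measures of Corollary \ref{Jacobi}, $\|p_j\|_\infty$ lies between two positive multiples of $(j+1)^q$ \citep[Theorem 7.32.1 and (4.3.3)]{Szego1975}. The first inequality in \eqref{Transfer} gives the upper bound. The second then gives $(j+1)^q\le C\max_{k\le2j}\|\psi_k\|_\infty+o(1)$, which is the lower bound.

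\subsection{The Gaussian kernel on a cube: existence and minimality}

In one dimension the Gaussian kernel has $S(\xi)$ proportional to $e^{-\eta\xi^2/4}$. So \eqref{Halving} holds with $\Omega=2\sqrt{(\log2)/\eta}$, and $3\sqrt{\Omega L}\le4(L^2/\eta)^{1/4}$. On $[-L,L]^d$ both the kernel and the measure $\omega^{\otimes d}$ are products. Products of one-dimensional eigenfunctions therefore form a Mercer expansion, with the bound stated in (iv).

For the converse, rescale to $\eta=2$ and suppose that $\|\psi_k\|_\infty\le M$ under $\mu$. Constants may now depend on $M$, $L$ and $d$. Define $G$, $e_{\mathbf n}$ and $V$ as before, with multi-indices $\mathbf n$. There are at most $m^d$ multi-indices with $|\mathbf n|<m$. Truncating the Taylor expansion at this degree gives
$$
\sum_{k\ge m^d}\lambda_k\le\sum_{|\mathbf n|\ge m}\|e_{\mathbf n}\|_\mu^2\le\sum_{j\ge m}\frac{(dL^2)^j}{j!}\le\frac{C^m}{m!}.
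$$
If $f=Vu=\sum_kf_k\psi_k$, then $\sum_kf_k^2/\lambda_k\le\|u\|_{\ell_2}^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Split}
\|f\|_\infty\le M\sum_k|f_k|\le Mm^{d/2}\|f\|_\mu+M\|u\|_{\ell_2}\big(C^m/m!\big)^{1/2}.
\end{equation}
Let $p$ be a polynomial of degree at most $n$ in each variable. Expanding it in Chebyshev polynomials shows that its monomial coefficients are at most $C^n\|p\|_\infty$. Hence $Gp=Vu$ with $\|u\|_{\ell_2}^2\le C^n(dn)!\,\|p\|_\infty^2$. With $m=2dn$, the last term of \eqref{Split} is $o(1)\|p\|_\infty$. So for all large $n$,
\begin{equation}\label{Nikolskii}
\|p\|_\infty^2\le Cn^d\int p^2\,d\mu .
\end{equation}

Write $x_i=L\cos\theta_i$, and lift $\mu$ to the measure $\mu^\circ$ on the torus that is invariant under sign changes of the $\theta_i$. Let $\mathcal F_n$ be the Fej\'er kernel of degree $n-1$, so that $0\le\mathcal F_n\le\mathcal F_n(0)=n$. For any point $t$ of the torus, the function
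$$
p=\prod_{i=1}^d\big(\mathcal F_n(\theta_i-t_i)+\mathcal F_n(\theta_i+t_i)\big)
$$
is a polynomial in $x$ of degree less than $n$ in each variable. It satisfies $0\le p\le(2n)^d$ and $\|p\|_\infty\ge n^d$. By \eqref{Nikolskii},
$$
1\le C\int p\,d\mu=2^dC\,\big(\mathcal F_n^{\otimes d}*\mu^\circ\big)(t).
$$
Thus the Fej\'er means of $\mu^\circ$ are bounded below by a constant $c>0$ for all large $n$. They converge weakly to $\mu^\circ$, so $\mu^\circ$ dominates $c$ times the uniform measure of the torus. Projecting back to the cube gives $\mu\ge c\,\omega^{\otimes d}$. This completes the proof of Theorem \ref{Main}.

\end{document}
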